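# Superpolynomial stalling of the semi-definite dual-active-set method under least-index and largest-pivot tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland (1997) extended the dual-active-set method of Goldfarb and Idnani to positive semi-definite quadratic programs. The extension leaves open which violated constraint to activate and how to break ties in the ratio test. We show that if ties are broken by least index or by largest pivot, then no rule for selecting the violated constraint makes the method polynomial. We construct solvable problems with $m$ constraints, one quadratic variable and data of size polynomial in $m$. From a specified valid initial active set, every sequence of selections makes $m^{\Omega(\log m)}$ activations before the objective function changes. The same bound holds, under either tie-breaking rule and every entering rule, for the number of degenerate pivots the simplex method needs to leave a non-optimal vertex from a specified basis.

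*Keywords:* Quadratic programming; Active-set method; Degeneracy; Stalling; Simplex method

## 1. Introduction

In the method of Goldfarb and Idnani [9] for positive definite quadratic programming, every activation of a violated constraint increases the objective function. Boland [5] generalized the method to the positive semi-definite quadratic programming problem (SDQPP)

$$\min\ \tfrac12x^TQx+p^Tx+\rho^Ty\quad\text{subject to}\quad C^Tx+D^Ty\ge b,$$

where $Q$ is positive definite and $D$ is an $l\times m$ matrix of rank $l$. The new ingredient is a look-ahead step, taken when a deactivation makes the active columns of $D$ lose rank. Theorem 3 of [5] asserts finite termination, and the selection of the violated constraint is treated there as a matter of implementation. It is natural to ask whether a good selection rule could improve finite termination to a polynomial bound.

The answer involves the treatment of ties, because a look-ahead step can leave the objective function unchanged. Two tie-breaking rules are standard. The *least-index* rule is the one used in Bland's finite simplex method [4]. The *largest-pivot* rule is preferred for numerical reasons, and underlies the ratio test of Harris [11].

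We prove that with either rule, every sequence of selections can be forced to make at least

$$2^{(\log_2m-3)^2/8}$$

activations without progress, for infinitely many $m$. The bound applies even to a selection rule which knows the solution and has unlimited computing time. The initial active set is part of the example: it is one of those permitted in Section 3.3 of [5].

Most earlier lower bounds concern a particular selection rule or class of rules. They begin with Klee and Minty [12], from whom we take the idea of making an algorithm solve a smaller problem repeatedly. They include the exponential examples of Avis and Chvátal [1], the stalling examples of Cunningham [6], and the recent bounds for classes of rules in [3,7]. Disser and Mosis [8] and Bach et al. [2] prove bounds for an active-set method under all pivot rules, but their problems are not convex programs.

The closest results point in the opposite direction. Magnanti and Orlin [14] show that the entering rule alone can make the simplex method finite, however ties are broken. Kukharenko and Sanità [13] show that linearly many degenerate pivots suffice to leave a non-optimal vertex, if both the entering and the leaving variable may be chosen. Our result shows that this linear bound becomes superpolynomial once ties for the leaving variable are settled by either standard rule. We know of no published bound of this kind.

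In Section 2 we describe Boland's method at zero multipliers, and note that it can cycle. In Section 3 we study an exchange process on ordered lists of inequalities, and construct lists on which it is slow whatever choices are made. In Section 4 we convert these lists into quadratic and linear programs.

## 2. The dual-active-set method at zero multipliers

### 2.1. Null activations

Let $c_j$ and $d_j$ be the columns of $C$ and $D$, and let $D_{\mathcal A}$ consist of the columns of $D$ indexed by the active set $\mathcal A$. The method of [5, Section 4.2.1] may start from any $\mathcal A$ for which $D_{\mathcal A}$ is square and nonsingular and $D_{\mathcal A}^{-1}\rho\ge0$.

To activate a violated constraint $j$, it computes a dual direction $r$. If the multipliers $\lambda$ would become negative, it deactivates a constraint $k$ attaining $\min\{\lambda_i/r_i:r_i>0\}$. Among such constraints, the least-index rule takes the smallest $k$, and the largest-pivot rule takes one with the largest $r_k$.

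Suppose that $p=0$ and $\rho=0$. We say that the method is in a *zero state* if $D_{\mathcal A}$ is square and nonsingular, $x=0$, $\lambda=0$ and $D_{\mathcal A}^Ty=b_{\mathcal A}$. The initial state is a zero state.

**Lemma 1.** *Let a violated constraint $j$ be selected in a zero state. Then $r=D_{\mathcal A}^{-1}d_j$. If $r$ has a positive entry, the tied constraints are exactly those $k$ with $r_k>0$, and the activation ends in the zero state with active set $\mathcal A\cup\{j\}\setminus\{k\}$.*

**Proof.** When $D_{\mathcal A}$ is square and nonsingular, the matrices of [5, Sections 3.2 and 3.4] reduce to $B=(0\ \ D_{\mathcal A}^{-1})$ and $(\Psi^{-1})_{1,1}=0$. This gives $r$. Since $\lambda=0$, every $k$ with $r_k>0$ has ratio zero.

The removal of $k$ lowers the rank, so $j$ is added in look-ahead mode. The new $D_{\mathcal A}$ is nonsingular because $r_k\ne0$, so the same formulae apply to it. The look-ahead step therefore changes only $y$, makes constraint $j$ tight, and ends the activation. □

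We call such an activation *null*. It is a degenerate pivot of the dual simplex method in $y$.

### 2.2. A sample problem

Lemma 1 allows us to import a cycling example of Hall and McKinnon [10]. Minimize $\frac12x^2$ subject to $x+u_i\ge0$ for $i=1,\dots,6$, where $u_5=y_1$, $u_6=y_2$ and

$$\begin{aligned}
u_1&=0.4u_5-7.8u_6-2.3, & u_2&=0.2u_5-1.4u_6-2.15,\\
u_3&=-1.4u_5+7.8u_6+13.55, & u_4&=-0.2u_5+0.4u_6+0.4.
\end{aligned}$$

Select the most violated constraint, as [5] suggests, and break ties by largest pivot. Two null activations take the active set from $\{5,6\}$ to $\{6,1\}$ and then to $\{1,2\}$. The four equations remain true when every index is increased by 2 modulo 6, so the method cycles with period six.

Thus Theorem 3 of [5] needs an anti-cycling provision. Its proof uses a strict increase in the objective function, which null activations do not give. Bland's rule [4] excludes infinite sequences of null activations. Our concern is how short any selection rule can make them.

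## 3. Lists of inequalities on which every play is long

### 3.1. Plays

A *list* is a satisfiable sequence of affine inequalities $v_1(\xi)\ge0,\dots,v_m(\xi)\ge0$ on $\mathbb R^n$, of which the first $n$ are the *bounds* $\xi_j\ge0$. A *corner* is a set $F$ of $n$ of these inequalities with independent linear parts. Its *point* $\xi_F$ is the point at which they are all tight.

**Definition 1.** A *play* starts at the corner formed by the bounds. At a corner $F$, let $q$ be the least index with $v_q(\xi_F)<0$. If there is none, the play ends. Otherwise write

$$v_q=v_q(\xi_F)+\sum_{j\in F}\alpha_jv_j. \tag{1}$$

A *step* chooses any $j\in F$ with $\alpha_j>0$ and replaces $F$ by $F\cup\{q\}\setminus\{j\}$. We say that $q$ *enters* and $j$ *leaves*.

Some $\alpha_j$ is positive because the list is satisfiable. Plays may be infinite. In Section 4 the roles will be reversed: the free choice of $j$ will become the selection of a violated constraint, and the forced choice of $q$ will become the tie-breaking rule.

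Lists with nonnegative coefficients are of no use to us.

**Proposition 1.** *If all coefficients of all the linear parts are nonnegative, then some play has at most $m-n$ steps.*

**Proof.** Add $\tau^{m+1-q}$ to each $v_q$, where $\tau>0$ is sufficiently small. The polyhedron $P_q$ defined by the first $q\ge n$ perturbed inequalities is then simple. Choose a vertex of $P_m$, with corner $F_m$, and work backwards.

If $q\notin F_q$, put $F_{q-1}=F_q$. Otherwise the vertex lies inside an edge of $P_{q-1}$. Follow this edge in the direction in which $v_q$ decreases. Every recession direction is nonnegative and so does not decrease $v_q$. We therefore reach a vertex, and we let $F_{q-1}$ be its corner.

Now $F_n$ consists of the bounds. If $F_{q-1}\ne F_q$, then the first $q-1$ unperturbed inequalities hold at $F_{q-1}$. The $q$th is violated there, since its perturbation dominates the earlier ones. Also $v_q$ increases along the edge from $F_{q-1}$ to $F_q$. Each change of corner is therefore a step, and the play ends at $F_m$. □

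The lists we construct come arbitrarily close to satisfying this hypothesis.

**Definition 2.** Let $0<\varepsilon\le1/(2n)$. A list on $\mathbb R^n$ is *$\varepsilon$-positive* if all its linear parts are positive on

$$\mathcal C(\varepsilon)=\Big\{\xi>0:\ \xi_j\ge\varepsilon\sum_i\xi_i\text{ for all }j\Big\}.$$

The all-ones vector $\mathbf 1$ belongs to $\mathcal C(\varepsilon)$, so this condition itself implies satisfiability.

### 3.2. The construction

We combine two copies of a list with $K$ groups of new inequalities, called *rounds*. In each round the play may choose one of the copies, but it is then returned to the start of that copy and must play it to the end.

Let $K\ge1$ and $0<\varepsilon\le1/(4n+4)$, and put

$$\delta_\nu=8^{\nu-K-1}\varepsilon\quad(\nu=1,\dots,K+1),\qquad \varepsilon'=\delta_1^2/2.$$

Let $\mathcal L$ be an $\varepsilon'$-positive list on $\mathbb R^n$. The new list $\mathcal L^+$ has $2n+2$ variables: two blocks $w_I$ and $w_J$ of $n$ variables each, and two further variables $\eta$ and $\zeta$. In each block we fix one index, called its *leader*, and we write $j^*$ for the leader of the block containing $j$. Put

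$$\sigma=\zeta+\sum_{j\in I\cup J}w_j.$$

The list $\mathcal L^+$ begins with the $2n+2$ bounds. Next come the remaining inequalities of a copy of $\mathcal L$ on $w_I$, and those of a copy on $w_J$. Each copy, including its bounds, keeps its original order. Rounds $1,\dots,K$ follow.

Round $\nu$ uses $\delta=\delta_\nu$, $\theta=\delta^2/2$, and three constants $c$, $L$, $M$ chosen below. Let a tilde denote evaluation at $(w,\eta,\zeta)-c\mathbf 1$, and define

$$X_j=\tilde w_j-\delta\tilde\eta,\qquad Y=2\delta(\tilde\eta-\delta\tilde\sigma),\qquad Z=\theta\tilde\zeta.$$

These are affine coordinates, since

$$(1-2n\delta^2)\,\tilde\sigma=Z/\theta+\sum_jX_j+nY. \tag{2}$$

We also use the function $H=Y/2-\delta^2\tilde\sigma-c$, which satisfies

$$X_j+Y=w_j+H\qquad(j\in I\cup J). \tag{3}$$

The round consists of the following groups, in this order. The order within a group is arbitrary.

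| | Name | Inequalities |
|---|---|---|
| (a) | floors | $X_j+Y\ge-2L$ for all $j$ |
| (b) | links | $X_j-Y-\theta(X_{j^*}-Y)\ge-3L$ for all $j\ne j^*$ |
| (c) | descent | $H\ge-L$ |
| (d) | resets | $X_j\ge0$ for all $j$, $\ Y\ge0$, $\ Z\ge0$ |
| (e) | edges | $X_i+X_j\ge3$ for $i\in I$, $j\in J$ |
| (f) | pins | $X_j-Y-Z\ge1$ for the two leaders $j$ |
| (g) | trigger | $Z\ge M$ |

There are $n^2+6n+4$ inequalities in a round. Their linear parts do not depend on $c$, $L$ or $M$.

Let $E_\nu$ be the set of inequalities preceding round $\nu$, with $E_{K+1}=\mathcal L^+$, and let

$$\Gamma_\nu=\{(w,\eta,\zeta):\ \zeta>0,\ \ \eta\ge\delta_\nu\sigma,\ \ w_j\ge\delta_\nu\eta/2\text{ for all }j\}.$$

**Lemma 2.** *The linear parts of $E_\nu$ are positive on $\Gamma_\nu$, and $\mathcal C(\varepsilon)\subseteq\Gamma_\nu$. In particular, $\mathcal L^+$ is $\varepsilon$-positive.*

**Proof.** On $\Gamma_\nu$ we have $(1-n\delta_\nu^2)\sigma\ge\zeta>0$, so all coordinates are positive. It follows that

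$$\Gamma_1\supseteq\dots\supseteq\Gamma_{K+1}\supseteq\mathcal C(\varepsilon).$$

On $\Gamma_1$ we have $w_j\ge\varepsilon'\sigma$, so both blocks lie in $\mathcal C(\varepsilon')$. This proves the assertion for $E_1$.

Now consider round $\nu$ on $\Gamma_{\nu+1}$, where $\eta\ge8\delta\sigma$ and $w_j\ge4\delta\eta$. Using the same letters for linear parts, we have

$$Y>0,\qquad 0<Z\le\theta\sigma,\qquad 8\delta^2\sigma\le X_j-Y\le\sigma,\qquad H=\delta\eta-2\delta^2\sigma>0.$$

Since $\theta<8\delta^2$, every linear part in (a)–(g) is positive. The result follows by induction. □

We now choose the constants, one round at a time, in the following order.

**(i)** Choose $c$ so that $E_\nu$ holds strictly at $c\mathbf 1$. By (2), the region (d) lies in the closure of $c\mathbf 1+\Gamma_\nu$. Hence $E_\nu$ holds strictly throughout this region.

**(ii)** Choose $L\ge3$ so that (a)–(c) hold at the point of every corner drawn from $E_\nu$ and (d)–(f).

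**(iii)** Consider the corners drawn from $E_{\nu+1}$ which contain the trigger. The point of each is an affine function of $M$. We call derivatives with respect to $M$ *slopes*, and denote them by primes. Choose $M>0$ so large that, at every such corner, each inequality of $E_{\nu+1}$ with positive slope holds and each with negative slope is violated.

### 3.3. Analysis of a round

Fix a finite play of $\mathcal L^+$ and a round $\nu$. We say that the round *opens* at the first corner at which $E_\nu$, (d) and (e) all hold.

We regard the inequalities (e) as the edges of a complete bipartite graph on $I\cup J$. Suppose that $2n$ independent equations in $X$ consist of edges and of equations which each fix one coordinate. The edges then form a spanning forest, and each tree has exactly one equation of the second kind, which we call its *root*. Indeed, a cycle or a path joining two roots would give a dependence, and counting does the rest.

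The coordinate at any node equals plus or minus the coordinate at the root node, plus a constant, plus a signed sum of the edge slacks on the path between them. The first sign is plus exactly when the two nodes are in the same block. We use this to read off the coefficients in (1).

**Lemma 3.** *After the round opens, the play reaches a corner which, possibly after interchanging the names $I$ and $J$, consists of $Y\ge0$, the trigger, and a rooted forest. One root is the pin of $I$, and the others are resets at nodes of $I$.*

**Proof.** By (ii) and induction, only inequalities of $E_\nu$, (d) and (e) enter before the round opens. By (i), the opening corner contains nothing from $E_\nu$. It therefore consists of $Y\ge0$, $Z\ge0$, and a forest rooted at resets. Every $X_j$ is 0 or 3.

Name the blocks so that some root lies in $I$. Then (e) forces $X_j=3$ on $J$, so all roots lie in $I$.

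Until (d)–(f) all hold, we claim that the corner consists of $Y\ge0$, $Z\ge0$, and a forest whose roots are resets in $I$ or the pin of $I$. At such a corner, $X$ takes values in $\{0,1\}$ on $I$ and in $\{2,3\}$ on $J$. Thus $E_\nu$, (a)–(d) and the pin of $J$ hold.

The entering inequality is therefore either the pin of $I$, or an edge from an $I$-node in a reset tree to a $J$-node in the pin tree. In both cases its coefficients on $Y\ge0$ and $Z\ge0$ are $-1$. Neither can leave, and the claim follows.

When (d)–(f) all hold, the leader of $I$ has value 1, so its pin is in the corner. The trigger now enters, and only $Z\ge0$ can leave. □

The pin of $J$ is now violated. However, it comes later in the list than the floors, links and descent, which act first. Their effect is to erase the choices recorded in the forest.

**Lemma 4.** *The play next reaches the corner consisting of the trigger, the descent, the pin and links of $I$, and the floors of $J$.*

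**Proof.** We claim that until the descent enters, the corner consists of $Y\ge0$, the trigger, and a forest with roots of the following kinds, the pin always being present.

| Root | Value of $X$ at the $I$-nodes of its tree |
|---|---|
| reset in $I$ | $0$ |
| floor in $J$ | $Y+2L+3$ |
| pin of $I$ | $Y+Z+1$ |
| link in $I$ | $Y+\theta(Z+1)-3L$ |

The value at the $J$-nodes is 3 minus the value shown. At the point of the corner, $Y=0$ and $Z=M$.

At any such corner, $Y'=0$, $Z'=1$, $X'_i\ge0$ on $I$, and $X'_j\ge-1$ on $J$. From (2),

$$(1-2n\delta^2)\sigma'\ge2/\delta^2-n,$$

so $\delta^2\sigma'\ge2$. Since $\eta'=\delta\sigma'$, every $j$ satisfies

$$w'_j=X'_j+\delta\eta'\ge\delta\eta'/2.$$

Also $\zeta'>0$. The slope vector thus lies in $\Gamma_\nu$, and $E_\nu$ holds by Lemma 2 and (iii). Furthermore $H'=-\delta^2\sigma'<0$, so the descent is violated. The entering inequality is consequently a floor, a link or the descent.

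A floor is violated exactly when its node belongs to $J$ and lies in the pin tree or a link tree. If it enters, its coefficient on $Y\ge0$ is zero. Its coefficients on the root, the pin and the trigger are negative. Hence an edge leaves, and the stated form is preserved.

Suppose that no floor is violated. The pin tree and the link trees are then single nodes. On $J$ every value is 3 or $-2L$, so the links of $J$ hold because $L\ge3$. A link of $I$ is violated exactly when its node lies in a reset tree or a floor tree. If it enters, its coefficients on the pin and the trigger are $-\theta$, and its coefficient on $Y\ge0$ is $-1$ or 0. None of these three can leave, so again the form is preserved. This proves the claim.

When no floor or link is violated, every $I$-node is therefore a single-node tree rooted at its pin or link. No edges remain, and every $J$-node is rooted at its floor. The descent now enters.

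Express $\sum_jX_j$ in terms of the slacks of this corner. Its coefficients on the floors, the links, the pin and the trigger are all positive. By (2), the corresponding coefficients of $H$ are all negative. Only $Y\ge0$ can leave. □

**Lemma 5.** *The play then passes through a complete play of the copy of $\mathcal L$ on $w_J$.*

**Proof.** Consider any corner consisting of the trigger, the descent, the pin and links of $I$, and $n$ further inequalities, each of which is a floor of $J$ or belongs to the copy on $w_J$.

At this corner $H'=0$, and (3) gives $w'_J=0$. The equation $H'=0$ also gives $\eta'=2\delta\sigma'$ and $Y'=2\delta^2\sigma'$. From the pin and links we obtain

$$w'_i=4\delta^2\sigma'+\begin{cases}1,&i\text{ the leader of }I,\\ \theta,&i\text{ any other index in }I.\end{cases}$$

Since $\sigma'=1/\theta+\sum_{i\in I}w'_i$ and $4n\delta^2<1$, we have $\sigma'>0$. Thus $\eta'>0$, $\zeta'>0$ and $w'_I\in\mathcal C(\varepsilon')$. By (iii), the bounds on $\eta$ and $\zeta$ hold, as does the whole copy on $w_I$. So, as long as the copy on $w_J$ has a violated inequality, its first violated inequality is the one that enters.

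The corner of Lemma 4 is of this kind. By (3), for $j\in J$,

$$w_j=(X_j+Y+2L)-(H+L)-L.$$

Thus $w_j=-L$ while its floor is in the corner. The bounds $w_j\ge0$ enter one after another, and the same identity shows that each must replace its own floor.

The corner now contains the initial corner of the copy on $w_J$. From here on, an entering inequality of that copy has zero coefficients on the $n+2$ members of the corner outside the copy. These members remain, and the steps are exactly those of a play of $\mathcal L$, until that play ends. □

### 3.4. The recursion

**Theorem 1.** *Let $h,K\ge1$ be integers, $n=3\cdot2^h-2$, and $0<\varepsilon\le1/(2n)$. There is an $\varepsilon$-positive list on $\mathbb R^n$, with $m$ inequalities, where $K4^{h-1}\le m\le8K4^h$, on which every play has more than $K^h$ steps. For $\varepsilon=2^{-h-3}$ its data can be taken rational and of size polynomial in $m$.*

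**Proof.** Suppose that every play of $\mathcal L$ has at least $T$ steps, and consider a finite play of $\mathcal L^+$. From the opening of round $\nu$ to the end of the play in Lemma 5 there are at least $T+1$ steps. At each of them, some inequality of $E_{\nu+1}$ is violated. Round $\nu+1$ cannot open before round $\nu$, or while $E_{\nu+1}$ is violated. These $K$ intervals are therefore disjoint, and the play has at least $K(T+1)$ steps.

Start from the list $\xi\ge0$, $\xi\ge1$, which is $\varepsilon$-positive for every admissible $\varepsilon$ and has $T=1$. Apply the construction $h$ times, fixing the parameters $\varepsilon$ from the outermost level inwards. Every play of the resulting list has more than $K^h$ steps.

The dimensions and lengths satisfy $n_0=1$, $m_0=2$ and

$$n_{i+1}=2n_i+2,\qquad m_{i+1}=2m_i+2+K(n_i^2+6n_i+4).$$

Thus $n_i=3\cdot2^i-2$ and $K4^i\le m_{i+1}\le2m_i+15K4^i$. The bounds on $m$ follow by induction.

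It remains to bound the size of the data. Each move inwards replaces $\log_2(1/\varepsilon)$ by $2\log_2(1/\varepsilon)+6K+1$. All coefficients of linear parts are therefore dyadic numbers with $O(2^h(h+K))$ bits.

By Cramer's rule, each requirement in (i)–(iii) is met by any number exceeding $\Delta(1+R)$. Here $R$ is the largest absolute value of a constant already fixed, and $\Delta$ depends only on the linear parts, with $\log\Delta$ polynomial in $m$. We take the least power of two exceeding this quantity. The two copies at each level are identical, so there are only $3Kh$ successive choices, and each adds polynomially many bits. □

## 4. The lower bound for positive semi-definite quadratic programming

### 4.1. From lists to quadratic programs

Take a list from Theorem 1, with each $v_q$ multiplied by any positive number. Such scaling does not alter the plays. Following the usual passage to the Farkas alternative, we consider

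$$U=\Big\{u\in\mathbb R^m:\ \sum_qu_qv_q(\xi)=-1\text{ for all }\xi\Big\}. \tag{4}$$

If $F$ is a corner and $q$ is violated at $\xi_F$, then the functions indexed by $F\cup\{q\}$ form a basis of the affine functions on $\mathbb R^n$. Let $\mathcal A(F,q)$ be the complement of this index set. The entries of $u$ indexed by $\mathcal A(F,q)$ are affine coordinates on $U$, which has dimension $l=m-n-1$.

Let $\mathcal A_0$ be the set obtained in this way from the initial corner and its first violated inequality. Parametrize $U$ by $y=u_{\mathcal A_0}$, writing $u_q(y)=d_q^Ty-b_q$. Our problem is

$$\min\ \tfrac12x^2\quad\text{subject to}\quad x+d_q^Ty\ge b_q,\qquad q=1,\dots,m. \tag{5}$$

Here $D_{\mathcal A_0}$ is the identity and $\rho=0$. So (5) is an SDQPP, and $\mathcal A_0$ is a valid initial active set.

Problem (5) is feasible for large $x$. Because the list is satisfiable, $U$ contains no nonnegative vector, so no feasible point has $x\le0$. The feasible values of $x$ form a closed half-line. Hence (5) has an optimal solution, and its optimal value is positive.

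**Lemma 6.** *Consider the zero state of (5) with active set $\mathcal A=\mathcal A(F,q)$. Its violated constraints are exactly the $j\in F$ with $\alpha_j>0$ in (1). If such a $j$ is selected and $\bar F=F\cup\{q\}\setminus\{j\}$, then $v_j(\xi_{\bar F})>0$ and*

$$r_k=-\frac{v_k(\xi_{\bar F})}{v_j(\xi_{\bar F})}\qquad(k\in\mathcal A). \tag{6}$$

**Proof.** In this state $x=0$ and $u_{\mathcal A}=0$. Put $a=-v_q(\xi_F)>0$. Comparing (1) with (4) gives $u_q=1/a$ and $u_j=-\alpha_j/a$ for $j\in F$. This identifies the violated constraints.

Evaluating (1) at $\xi_{\bar F}$ gives $v_j(\xi_{\bar F})=a/\alpha_j>0$. Evaluating (4) there gives

$$u_j(y)\,v_j(\xi_{\bar F})+\sum_{k\in\mathcal A}u_k(y)\,v_k(\xi_{\bar F})=-1\quad\text{for all }y.$$

The linear part of this identity, together with Lemma 1, yields (6). □

**Theorem 2.** *For all integers $h,K\ge1$ there is a solvable SDQPP with one quadratic variable, $m\le8K4^h$ constraints and rational data of size polynomial in $m$, together with a valid initial active set, having the following property. If ties are broken by least index or by largest pivot, then for every sequence of selections the first $K^h$ activations are null, and the objective function stays below its optimal value throughout them.*

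*With $K=4^h$, this gives at least $2^{(\log_2m-3)^2/8}$ null activations for infinitely many $m$.*

**Proof.** We use (5). By (6), the constraints with $r_k>0$ are exactly the inequalities violated at $\xi_{\bar F}$. If there are any, the activation is null by Lemma 1. The least-index rule deactivates the first of them, say $\bar q$, and the new active set is $\mathcal A(\bar F,\bar q)$.

Every sequence of selections therefore follows a play, with one activation for each step. All these activations are null except the one at which the play ends. Theorem 1 gives at least $K^h$ null activations.

For the largest-pivot rule we fix the scaling. By Cramer's rule there is an integer $\Omega$ of polynomial size such that, before scaling, every nonzero $|v_k(\xi_F)|$ lies in $[1/\Omega,\Omega]$. Multiply each $v_k$ by $(2^m\Omega^2)^{-k}$. By (6), the tied constraint of least index now has a pivot at least $2^m$ times as large as that of any other tied constraint. The two tie-breaking rules therefore agree. The data of (5) are obtained by inverting one matrix, so they still have polynomial size.

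Finally, $K=4^h$ gives $m\le2^{4h+3}$ and $K^h=2^{2h^2}$. □

The proof also covers threshold versions of the largest-pivot rule. Any rule which chooses a tied pivot exceeding $2^{-m}$ times the largest makes the same choices on these problems.

### 4.2. Relationship with the simplex method

With $D$ and $b$ as in (5), consider the bounded linear program

$$\max\ b^T\lambda\quad\text{subject to}\quad D\lambda=0,\quad \mathbf 1^T\lambda+s=1,\quad \lambda\ge0,\ s\ge0. \tag{7}$$

**Corollary 1.** *The vertex $(\lambda,s)=(0,1)$ of (7) is not optimal. From the basis $\mathcal A_0\cup\{s\}$, the simplex method with least-index or largest-pivot tie-breaking makes at least $K^h$ degenerate pivots at this vertex, under every entering rule.*

**Proof.** The system $D^Ty\ge b$ is infeasible, so by Farkas' lemma (7) has positive optimal value.

At a basis $\mathcal A\cup\{s\}$, the reduced cost of $\lambda_j$ is $-u_j$, evaluated in the zero state with active set $\mathcal A$. The entries of its tableau column in the rows of $\mathcal A$ form $r=D_{\mathcal A}^{-1}d_j$. If $r$ has a positive entry, the minimum ratio is zero and $s$ is not tied. The degenerate pivots are therefore exactly the null activations. □

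For a program in standard form, Theorem 1 of [13] bounds the number of degenerate pivots needed at a non-optimal vertex, when both choices are free, by one less than the number of nonbasic variables. For (7) this is $3\cdot2^h-2$, which is $O(m^{1/4})$ when $K=4^h$. The tie-breaking rule alone thus raises the length of the shortest escape from $O(m^{1/4})$ to $m^{\Omega(\log m)}$.

## 5. Conclusions

We have shown that no selection rule gives the semi-definite dual-active-set method a polynomial bound from all valid initial active sets, if ties are broken by least index or by largest pivot. The obstruction lies in the look-ahead steps, and it is present with a Hessian of rank one and data of polynomial size.

Our examples are highly degenerate and their coefficients range over many orders of magnitude. They do not apply to lexicographic tie-breaking, and they give no bound on the diameters of polytopes, since all the pivots take place at one vertex. We do not know whether the order $\log m$ of the exponent is best possible.
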